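# Minimal Reachability on Fixed Networks: Hardness for Zero-One Input Columns on Rings and Diagonal Inputs on Even Tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal reachability problem of Tzoumas, Jadbabaie and Pappas asks for a sparsest zero-one input matrix $B$, diagonal or a single column, with which $\dot x=Ax+Bu$ can be driven to a given state. Existing hardness proofs build the instance into $A$. We show that the problem remains hard when $A$ is unweighted nearest-neighbor diffusion and the only input is a zero-one target $v$. For a zero-one column on the $n$-node ring, the choice $B=v$ is always feasible. We prove that approximating the optimum within $n^{1-\delta}$ is NP-hard for every fixed $\delta>0$, so this trivial design has the best possible approximation exponent unless P = NP. For a diagonal $B$ on the $m\times m$ torus with $m$ even, we prove that approximation within some constant factor greater than one is NP-hard, and we give a $(3/2+\delta)$-approximation. For odd $m$, that problem is solvable in polynomial time. Both lower bounds persist if a squared terminal error of $1/(5n)$ is allowed, where $n$ is the number of nodes.

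## I. Introduction

Heat conduction, vehicle formations and distributed averaging are commonly modeled by identical nodes that interact with their nearest neighbors. In such systems the network is known in advance, and what changes between tasks is the state to be reached. Two ways of actuating them are natural:

1. one control signal is broadcast to a selected set of nodes, so that $B$ is a zero-one column;
2. every selected node receives its own signal, so that $B$ is a zero-one diagonal matrix.

Tzoumas, Jadbabaie and Pappas [1] introduced the problem of selecting the fewest nodes that make a given state transfer possible. They proved it NP-hard for diagonal $B$, and noted that their argument extends to zero-one columns. Their instances come from Olshevsky's minimal controllability problem [2], and they raised the concern that reachability might be hard only because controllability is. Their Lemma 2 addresses this by appending a decoupled state, but its hardness still comes from controlling a subsystem.

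Jadbabaie, Olshevsky, Pappas and Tzoumas [3] later showed that the logarithmic approximation guarantee in [1] rested on a false supermodularity lemma. They also ruled out a ratio of $2^{\log^{1-\delta}n}$ for diagonal $B$, unless NP has randomized quasi-polynomial time algorithms. This is the bound reported in the recent survey [4]. Their reduction starts from sparse regression, and it too writes the instance into $A$. They suggested looking for properties of $A$ that make the problem approximable.

In this paper, we take away all freedom in $A$ and show that the target alone can carry the hardness.

Consider first a broadcast input on a ring. A zero-one pattern $v$ can always be produced by attaching the input to the nodes where $v$ equals one, but this may be very wasteful. For example, let $n\ge 8r+4$ and let $v$ be one exactly at the nodes $4j$ and $4j+1$ for $|j|\le r$. This pattern has $4r+2$ ones, yet attaching the input to nodes $0$ and $1$ suffices, by equation (2) below.

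Our main result is that such savings cannot be detected efficiently unless P = NP. For zero-one columns on the ring, it is NP-hard to distinguish targets that need at most $n^\delta$ nodes from targets that need at least $n^{1-\delta}$ (Theorem 1). Thus the NP-hardness result of [1] for columns improves to the optimal inapproximability exponent, on a symmetric, unweighted network of degree two.

With a diagonal $B$, two actuators control the ring, so we move to two dimensions. On the $m\times m$ torus, the problem is solvable in polynomial time for odd $m$. For even $m$, it has a $(3/2+\delta)$-approximation, but no polynomial time approximation scheme unless P = NP (Theorems 2 and 3). Minimal controllability on the same tori is solved, up to an additive constant, by an explicit set of nodes. To our knowledge, these are the first hardness results for minimal reachability in which $A$ depends only on the dimension.

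Controllability of paths, cycles and grids is studied in [5], [6]. The question of whether a problem stays hard when its matrix is fixed goes back to Bruck and Naor [7], who constructed linear codes with this property. Here, by contrast, the matrix is not ours to construct.

Our ring proof concerns binary signals with prescribed Fourier phases. One step adapts the factorization argument of Hayes, Lim and Oppenheim [8]. The recovery of binary signals from Fourier coefficients, and its connection with line sums, is studied in [9], [10]. The hardness of three-dimensional line-sum problems is classical [11], [12].

Our torus proof uses a theorem of Beukers and Smyth [13] to isolate one eigenspace. What remains is a signed version of fixed charge transportation with unit costs. For the nonnegative version, Chen, Li and Liang [15] prove APX-hardness and give a $(6/5+\delta)$-approximation. We need signed flows and polynomially bounded numbers, and obtain the required gap by adapting the 4-partition reduction of Garey and Johnson [16].

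Section II formulates the problems and Section III presents the results. Section IV compares them with nearby easy cases, and Section V concludes. All proofs are in the Appendix.

## II. Problem Formulation

*Notation.* We write $[N]=\{1,\dots,N\}$, denote the Euclidean norm by $\|\cdot\|$, and identify a set with its zero-one indicator vector. For vectors $f,f'$ indexed by a finite abelian group:

- $ff'$ is their convolution;
- $\tilde f(a)=f(-a)$ is the reflection of $f$, and $f$ is *even* if $\tilde f=f$;
- $\langle f\rangle=\sum_a f(a)$, so that $\langle ff'\rangle=\langle f\rangle\langle f'\rangle$;
- $\chi(f)=\sum_a f(a)\chi(a)$ for a character $\chi$.

A vector $f$ is invertible under convolution if and only if $\chi(f)\ne0$ for every character $\chi$.

### A. Model

On an undirected graph with $n$ nodes, we consider

$$\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=0,\qquad (Ax)_a=\sum_{a'\sim a}(x_{a'}-x_a). \tag{1}$$

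The *ring* has node set $\mathbb Z_n$, with $i$ adjacent to $i\pm1$. The *torus* has node set $\mathbb Z_m^2$, with $(i,j)$ adjacent to $(i\pm1,j)$ and $(i,j\pm1)$; here $n=m^2$. We assume $n,m\ge3$.

The states reachable at any given positive time form the subspace

$$\mathcal S(B)=\operatorname{span}[B\,|\,AB\,|\cdots|\,A^{n-1}B].$$

### B. Minimal Reachability Problems on Fixed Networks

As in [1], we measure the terminal error by its squared norm.

**Definition 1 ($\epsilon$-close reachability).** The matrix $B$ *reaches* $v$ if $v\in\mathcal S(B)$. It *$\epsilon$-reaches* $v$ if $\|v-v'\|^2\le\epsilon$ for some $v'\in\mathcal S(B)$.

**Problem 1 (Column input on the ring).** Given $v\in\{0,1\}^n$, find a column $b\in\{0,1\}^n$ with the fewest ones that reaches $v$ on the ring.

**Problem 2 (Diagonal input on the torus).** Given $v\in\mathbb Q^n$, find a smallest set $S$ of nodes such that $B=\operatorname{diag}(S)$ reaches $v$ on the torus.

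In Problem 2 we also say that $S$ reaches $v$. In both problems, $v$ is listed entry by entry. Both are always feasible, since $b=v$ works in the first and the set of all nodes works in the second.

## III. Main Results

Section III-A gives the two lower bounds. In each case, we first characterize reachability and then construct the hard targets. Section III-B gives the algorithms for the torus.

### A. Intractability of Minimal Reachability on Fixed Networks

#### 1) Intractability of Problem 1

Let $Y$ be the unit vector at node $1$ of the ring. Then $A$ is convolution by $Y+Y^{-1}-2$. The vectors $Y^j+Y^{-j}$ span the even vectors, and each is a polynomial in $Y+Y^{-1}$. Hence

$$\mathcal S(b)=\{\sigma b:\ \sigma\text{ is even}\}. \tag{2}$$

**Lemma 1.** *Let $b,v\in\{0,1\}^n$, on the ring.*

1. *If $b$ $\frac1{5n}$-reaches $v$, then $b\tilde v=\tilde bv$.*
2. *If $b\tilde v=\tilde bv$ and $b$ is invertible, then $b$ reaches $v$.*

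These conditions involve only the group structure of $\mathbb Z_n$. If $n$ is a product of four distinct primes, we may therefore treat the ring as a four-dimensional array. We use three of the dimensions to store a Latin square.

**Definition 2 (Latin square completion).** A *partial Latin square* of order $N$ is a set $P\subseteq[N]^3$ in which no two triples agree in two coordinates. It is a *Latin square* if $|P|=N^2$, and it is *completable* if it is contained in a Latin square of order $N$.

Colbourn [11] proved that deciding completability is NP-complete.

Let $P$ have order $N\ge2$ and $k=N^2-|P|\ge1$ empty cells. Let $\Lambda$ be any Latin square of order $N$, such as $\{(x,y,z):x+y\equiv z \pmod N\}$. Choose primes

$$8N^4<p_1<p_2<p_3<q,$$

and set

$$H=\mathbb Z_{p_1}\times\mathbb Z_{p_2}\times\mathbb Z_{p_3},\qquad h=|H|,\qquad n=hq.$$

We regard $[N]^3$ as a subset of $H$, and identify $\mathbb Z_n$ with $H\times\mathbb Z_q$ by the Chinese remainder theorem. A vector on the ring is then written as $f=\sum_{j\in\mathbb Z_q}f_jX^j$, where $X^q=1$. We call $f_j\in\mathbb R^H$ its $j$-th *slice*.

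Let $\ell_i\subset H$ be the $i$-th coordinate axis, and put

$$g=P+\tilde P,\qquad \beta=\Lambda-P,\qquad J=\sum_{j\in\mathbb Z_q}X^j.$$

Here $\beta$ is a difference of indicator vectors and may have negative entries. For $\alpha\in\mathbb R^H$, define

$$W(\alpha)=\alpha X^{-4}+(\mathbf 1_H-g)+\ell_1X+\ell_2X^2+\ell_3X^3+\tilde\alpha X^4. \tag{3}$$

**Lemma 2.** *The target $v=W(\beta)+gJ$ is a zero-one vector. Moreover:*

1. *If $P$ is completable, some zero-one column with at most $2h$ ones reaches $v$.*
2. *Otherwise, every zero-one column that $\frac1{5n}$-reaches $v$ has at least $q/18$ ones.*

The construction can be read as follows. The vector $\beta$ fills the empty cells of $P$ if negative entries are allowed. The background $gJ$ cancels those negative entries, at the price of running around the whole ring. The three axes are the only part of (3) that is not even, so they make the phases of $v$ record the line sums of $\beta$. Finally, the nearly full slice $\mathbf 1_H-g$ prevents a zero-one column from stacking several copies of the instance, which could otherwise encode a fractional completion.

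Since $q$ can be much larger than $h$, we obtain our main result.

**Theorem 1.** *For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish the following cases for a target $v\in\{0,1\}^n$ on the ring:*

- *some zero-one column with at most $n^\delta$ ones reaches $v$;*
- *every zero-one column that $\frac1{5n}$-reaches $v$ has at least $n^{1-\delta}$ ones.*

*Hence Problem 1 is NP-hard to approximate within $n^{1-\delta}$ for every fixed $\delta>0$. Under the Exponential Time Hypothesis, there is also a constant $C$ such that no polynomial time algorithm achieves the ratio $n/(\log_2 n)^C$ for all large $n$.*

The choice $b=v$ has ratio at most $n$, so the exponent cannot be increased.

#### 2) Intractability of Problem 2

Let $Q$ be the set of torus nodes $(i,j)\bmod m$ with $i,j\ge0$ and $i+j\le43$. Then $|Q|\le990$.

For even $m$, consider the $2m$ diagonals

$$R_a=\{(i,j):i+j=a\},\qquad C_c=\{(i,j):i-j=c\},\qquad a,c\in\mathbb Z_m.$$

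A target $v$ assigns them the *charges*

$$d(R_a)=\sum_{(i,j)\in R_a}(-1)^iv(i,j),\qquad d(C_c)=-\sum_{(i,j)\in C_c}(-1)^iv(i,j).$$

**Definition 3 (Balanced set).** For a set $S$ of nodes, let $\Gamma(S)$ be the bipartite multigraph on the $2m$ diagonals that has an edge $R_{i+j}C_{i-j}$ for each $(i,j)\in S$. The set $S$ is *balanced* if every connected component of $\Gamma(S)$, including every isolated vertex, has total charge zero.

The diagonals $R_a$ and $C_c$ meet exactly when $a\equiv c\pmod 2$. They then share two nodes, which differ by $(m/2,m/2)$. The available edges thus form two complete bipartite graphs, one for each parity, and each of these has total charge zero.

**Lemma 3.** *For odd $m$, the set $Q$ reaches every target. For even $m$:*

1. *If $S$ is balanced, then $S\cup Q$ reaches $v$.*
2. *If $S$ reaches $v$, then $S$ is balanced. For integer $v$, it suffices that $S$ $\frac1{5n}$-reaches $v$.*

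We reduce from three-dimensional matching. An instance is a set $\mathcal T\subseteq U_1\times U_2\times U_3$, where the $U_r$ are disjoint copies of $[N]$ and every element lies in at least one and at most three triples. Thus $M=|\mathcal T|$ satisfies $N\le M\le3N$. A *matching* is a set of pairwise disjoint triples. Petrank [17] proved that, for some constant $\epsilon_0>0$, it is NP-hard to distinguish instances with a matching of size $N$ from instances whose matchings all have size at most $(1-\epsilon_0)N$.

**Lemma 4.** *From $\mathcal T$, one can construct in polynomial time a side length $m\equiv2\pmod4$ and a zero-one target $v$ on the torus such that:*

1. *If $\mathcal T$ has a matching of size $N$, there is a balanced set of size $3M$.*
2. *If all matchings have size at most $(1-\epsilon_0)N$, every balanced set has size at least $3M(1+\epsilon_0/18)$.*

By Lemma 3, $3M+990$ actuators suffice in the first case. In the second, at least $3M(1+\epsilon_0/18)$ are needed, even with error $1/(5n)$. For large $N$ the ratio exceeds $1+\epsilon_0/20$, which proves the following.

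**Theorem 2.** *There is a constant $c_0>0$ such that Problem 2 is NP-hard to approximate within $1+c_0$, already for zero-one targets and $m\equiv2\pmod4$. This remains true if the returned set is only required to $\frac1{5n}$-reach the target.*

### B. Approximation Algorithm for the Torus

A constant factor is the correct order of hardness in Theorem 2, as the following algorithm shows. We call a diagonal *charged* if its charge is nonzero.

**Algorithm 1** (Problem 2 for even $m$, with accuracy $\delta>0$).

1. Test all sets of at most $990/\delta$ nodes. If any of them reaches $v$, return a smallest one.
2. In each parity class, choose as many disjoint pairs $(R_a,C_c)$ with $d(R_a)=-d(C_c)\ne0$ as possible. Join each pair by an edge.
3. In each parity class, connect the remaining charged diagonals by a tree. If they all lie on one side of the bipartition, use one additional diagonal from the other side.
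4. Return $Q$ together with one node for each chosen edge.

**Theorem 3.** *For odd $m$, Problem 2 is solvable in polynomial time. For even $m$ and fixed $\delta>0$, Algorithm 1 runs in polynomial time and returns a set that reaches $v$ and has size at most $3/2+\delta$ times the optimum.*

The enumeration makes the degrees of these running times large. The theorem is meant as a complexity classification.

## IV. Examples and Discussions

Since $A$ is symmetric, $\mathcal S(B)^\perp$ is spanned by the eigenvectors $y$ of $A$ with $B^Ty=0$. We use this standard fact here and in the Appendix.

### A. Paths and Rings

Two small changes make Problem 1 easy (see also [5]). If one edge of the ring is deleted, an eigenvector that vanishes at an end node vanishes everywhere, so a single node reaches every target. If the ring is kept but independent signals are allowed, two adjacent nodes reach every target for the same reason.

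Paths and rings are the only connected graphs of maximum degree two. Theorem 1 therefore places the hardness at the smallest possible degree. In addition, all eigenvalues of the ring have multiplicity at most two.

### B. Reachability Versus Controllability on the Torus

Let $m$ be even. The proof of Lemma 3 shows that the eigenvalue $-4$ has multiplicity $2m-2$, so controllability requires at least $2m-2$ actuators.

Conversely, choose $S$ so that $\Gamma(S)$ consists of a spanning tree in each parity class. This set has $2m-2$ nodes and is balanced for every target. Hence $S\cup Q$ controls the torus, and its size is within $990$ of the minimum.

Thus an explicit design solves minimal controllability on even tori with ratio $1+O(1/m)$. On the same networks, approximating minimal reachability within $1+c_0$ is NP-hard.

## V. Concluding Remarks

We showed that minimal reachability can be hard when the dynamics contain no information about the instance. For zero-one columns on the ring, no polynomial time algorithm improves on the trivial ratio $n$ by a fixed power of $n$, unless P = NP. For diagonal inputs on even tori, under the same assumption, the approximation threshold lies in $[1+c_0,3/2]$.

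Three questions remain open here. The proof of Theorem 1 uses the zero-one restriction in an essential way, and gives no bound for columns with arbitrary real entries. It also needs composite $n$, so it does not cover rings of prime length. Finally, we have not determined the exact threshold on the torus.

## Appendix: Proofs of the Main Results

### A. Lemma 1

For part 1, use (2) to write $v=\sigma b+r$, with $\sigma$ even and $\|r\|^2\le1/(5n)$. Then

$$b\tilde v-\tilde bv=b\tilde r-\tilde br.$$

The left side is an integer vector. By Cauchy–Schwarz, every entry of the right side has absolute value at most $2\|b\|\|r\|\le2/\sqrt5<1$. Hence both sides vanish.

For part 2, put $\sigma=vb^{-1}$. Then $\tilde\sigma=\tilde v\tilde b^{-1}=vb^{-1}=\sigma$, and (2) applies. ∎

### B. Lemma 2

**Preliminaries.** Since $p_1>2N$, the sets $[N]^3$ and $-[N]^3$ are disjoint in $H$, and none of their points has a zero coordinate. The slices of $v$ are

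$$v_{-4}=\Lambda+\tilde P,\qquad v_0=\mathbf 1_H,\qquad v_i=\ell_i+g\ \ (i=1,2,3),\qquad v_4=\tilde\Lambda+P,$$

and $v_j=g$ for all other $j$. Hence $v$ is a zero-one vector.

Put $\Delta=2N^2+p_1+p_2+p_3$. We have $\Delta<4p_3$ and $p_1p_2>64N^8$, so $h>16N^8\Delta$. In particular,

$$h>625\Delta,\qquad h>(k+1)\Delta. \tag{4}$$

Let $\pi_i$ sum a vector on $H$ over its $i$-th coordinate. This map preserves convolution, and $f\ell_i=0$ whenever $\pi_if=0$. The vector $\pi_i\beta$ is the indicator of a set $E_i\subseteq[N]^2$ of size $k$, namely the set of pairs not covered by $P$. We claim that

$$P\text{ is completable}\iff\text{some }\gamma\in\{0,1\}^H\text{ has }\pi_i\gamma=E_i\text{ for }i=1,2,3. \tag{5}$$

Indeed, the triples added in a completion form such a $\gamma$. Conversely, given $\gamma$, the vector $P+\gamma$ is nonnegative and integer, and each of its three projections is the indicator of $[N]^2$. It is therefore a Latin square containing $P$.

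**Part 1.** Take $\gamma$ as in (5) and let $b=W(\gamma)$. This is a zero-one vector with at most $h+\Delta\le2h$ ones. The difference

$$e=v-b=(\beta-\gamma)X^{-4}+(\tilde\beta-\tilde\gamma)X^4+gJ$$

is even. Consequently,

$$b\tilde v-\tilde bv=e\,(b-\tilde b)=e\sum_{i=1}^3\ell_i(X^i-X^{-i}).$$

This is zero, because $(\beta-\gamma)\ell_i=(\tilde\beta-\tilde\gamma)\ell_i=0$ and $J(X^i-X^{-i})=0$.

By Lemma 1, it remains to show that $b$ is invertible. That is, we must show

$$\sum_{j=-4}^4\chi(b_j)\zeta^j\ne0 \tag{6}$$

for every character $\chi$ of $H$ and every $q$-th root of unity $\zeta$.

First let $\zeta=1$. The sum in (6) is then

$$\chi(\mathbf 1_H+\ell_1+\ell_2+\ell_3)+\chi(r),\qquad r=\gamma+\tilde\gamma-g.$$

The vector $r$ has exactly $2N^2$ nonzero entries. Each equals $\pm1$ and sits at a point with no zero coordinate. There are two cases.

- If $\chi$ is trivial on some axis, the first term is a real number at least $p_1$, while $|\chi(r)|\le2N^2<p_1$.
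- Otherwise, the first term is zero, and $\chi$ maps the support of $r$ injectively to primitive $h$-th roots of unity. These roots are linearly independent over $\mathbb Q$, because $h$ is squarefree. Hence $\chi(r)\neq0$.

This proves (6) for $\zeta=1$. It also shows that the coefficients $\chi(b_j)$, which lie in $\mathbb Q(e^{2\pi\mathrm i/h})$, are not all zero. Every $q$-th root of unity $\zeta\ne1$ has degree $q-1>8$ over this field, since $q$ is a prime not dividing $h$. Hence (6) holds for these $\zeta$ as well.

**Part 2.** Suppose that a zero-one column $b$ with $\langle b\rangle<q/18$ $\frac1{5n}$-reaches $v$. We show that $P$ is completable.

Since $\|v\|\ge1$, we have $b\ne0$. Write $c=\tilde b$ and $w=W(\beta)$. Lemma 1 gives

$$b\tilde w-cw=(c-b)\,gJ. \tag{7}$$

*Step 1: Removing the background.* Fewer than $q/9$ indices $j$ have $b_j\ne0$ or $c_j\ne0$. Hence both vectors vanish on nine cyclically consecutive slices. As $w$ and $\tilde w$ involve only $X^{-4},\dots,X^4$, the left side of (7) vanishes on the middle one of these slices. All slices of the right side are equal, so both sides are zero:

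$$b\tilde w=cw. \tag{8}$$

Represent the other $q-9$ indices by consecutive integers. The exponents that occur in (8) then lie among $q-1$ consecutive integers, which are distinct modulo $q$. So (8) holds as an identity of Laurent polynomials with coefficients in $\mathbb R^H$, without the relation $X^q=1$.

Multiply $b$ and $c$ by a common power of $X$ so that the lowest nonzero slice of $b$ is $b_0$. From now on, we use only (8) and the fact that all slices of $b$ and $c$ are zero-one vectors.

*Step 2: Bounding the first four slices.* Let $\bar b(X)=\sum_j\langle b_j\rangle X^j$, and define $\bar c$ in the same way. Summing each slice of (8) gives

$$\bar b(X)\,\omega(1/X)=\bar c(X)\,\omega(X),$$

where

$$\omega(X)=kX^{-4}+(h-2|P|)+p_1X+p_2X^2+p_3X^3+kX^4.$$

We claim that $\omega(X)$ and $\omega(1/X)$ have no common nonzero root. If $z$ were one, so would be $1/z$, and we may assume $|z|\ge1$. Subtracting the two equations gives $\sum_ip_i(z^i-z^{-i})=0$. Isolating the term $p_3z^3$ yields $p_3|z|^3\le5p_3|z|^2$, so $|z|\le5$. But then $|\omega(z)|\ge h-5^4\Delta>0$ by (4), a contradiction.

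The two Laurent polynomials are therefore coprime, and there is a real Laurent polynomial $s=\sum_js_jX^j$ with

$$\bar b=s\,\omega(X),\qquad \bar c=s\,\omega(1/X).$$

The lowest term of $\bar b$ has degree $0$, so that of $s$ has degree $4$, and that of $\bar c$ has degree $0$. Since $c$ is nonnegative, $c_j=0$ for $j<0$.

The constant coefficient of $\omega$ exceeds the sum of its other coefficients by $h-\Delta$. At an index $j$ that maximizes $|s_j|$, we therefore have

$$h\ge\langle b_j\rangle\ge(h-\Delta)|s_j|.$$

By (4), it follows that $k|s_j|\le kh/(h-\Delta)<k+1$ for every $j$.

The polynomial $\omega$ has no terms of degree $-3$, $-2$ or $-1$. Hence $\langle b_j\rangle=ks_{j+4}$ for $0\le j\le3$. These numbers are integers, so

$$\langle b_j\rangle\le k\qquad(0\le j\le3). \tag{9}$$

*Step 3: Reading off the projections.* We have

$$\tilde w=\beta X^{-4}+\ell_3X^{-3}+\ell_2X^{-2}+\ell_1X^{-1}+(\mathbf 1_H-g)+\tilde\beta X^4.$$

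Fix $i\in\{1,2,3\}$. Comparing the coefficients of $X^{-i}$ in (8) gives

$$b_0\ell_i+\sum_{l=i+1}^3b_{l-i}\ell_l+b_{4-i}\beta=c_{4-i}\beta.$$

Apply $\pi_i$. The vector $\pi_i\ell_i$ is $p_i$ times the unit vector at the origin. The vectors $\pi_i\ell_l$ for $l\ne i$, and $\pi_i\beta=E_i$, are zero-one. By (9), we obtain

$$p_i\,\pi_ib_0+\rho=(\pi_ic_{4-i})\,E_i,\qquad 0\le\rho\le3k\ \text{ entrywise}. \tag{10}$$

Since $b_0\ne0$, some entry of (10) is at least $p_i$. On the right, this entry is a sum of $k$ entries of $\pi_ic_{4-i}$. Hence, at some point $a_i$,

$$(\pi_ic_{4-i})(a_i)\ge p_i/k>3k,$$

where we used $p_i>8N^4\ge 8k^2$.

As $\pi_ic_{4-i}$ is nonnegative, the right side of (10) exceeds $3k$ on all of the translate $a_i+E_i$. Thus the nonnegative integer vector $\pi_ib_0$ is at least one at each of these $k$ points. Its entries sum to at most $k$ by (9). Therefore $\pi_ib_0$ is exactly the indicator of $a_i+E_i$.

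*Step 4: Aligning the three translations.* Let $\{i,i',l\}=\{1,2,3\}$, and let $f$ be the projection of $\beta$ onto the single coordinate $l$. By Step 3, the projection of $b_0$ onto that coordinate is the translate of $f$ by the $l$-th coordinate of $a_i$. It is also the translate of $f$ by the $l$-th coordinate of $a_{i'}$.

The vector $f$ has sum $k$ and is supported in $[N]$, so it is not constant on $\mathbb Z_{p_l}$. Since $p_l$ is prime, no nonzero translation fixes $f$. Hence $a_i$ and $a_{i'}$ agree in coordinate $l$.

It follows that $a_1,a_2,a_3$ are the projections of a single point $a\in H$. Translating $b_0$ by $-a$ gives a vector $\gamma$ as in (5), so $P$ is completable. ∎

### C. Theorem 1

Instances with $N=1$ or $k=0$ are trivially completable, so we may exclude them. By Bertrand's postulate, we can choose $p_1,p_2,p_3=O(N^4)$, and then $h=O(N^{12})$.

Let $r=\lceil2/\delta\rceil$ and choose a prime $q$ with $h^r<q\le2h^r$. The target of Lemma 2 can be written down in time polynomial in $N$. Moreover, $18h\le h^2\le n^\delta$. Hence

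$$2h\le n^\delta,\qquad \frac q{18}=\frac n{18h}\ge n^{1-\delta},$$

which proves the first assertion. The resulting gap is at least $n^{1-2\delta}$, and $\delta$ is arbitrary, which proves the second.

Now assume the Exponential Time Hypothesis. Since Latin square completion is NP-complete, there is an $\eta>0$ such that it cannot be decided in time $2^{O(N^\eta)}$. For large $N$, choose instead a prime $q\ge2^{N^\eta}$ with $q=O(2^{N^\eta})$. Then $n=2^{O(N^\eta)}$, and the gap in Lemma 2 is

$$\frac n{36h^2}>\frac n{(\log_2n)^{25/\eta}}.$$

A polynomial time algorithm with the latter ratio would decide completability in time $2^{O(N^\eta)}$. So $C=25/\eta$ has the stated property. ∎

### D. Lemma 3

We use the following theorem of Beukers and Smyth [13], as stated in [14, Lemma 2.2].

> Let $f\in\mathbb C[\xi^{\pm1},\eta^{\pm1}]$ have no factor $\xi^a\eta^b-\zeta$ with $(a,b)\neq(0,0)$ and $\zeta$ a root of unity. Then $f$ has at most $22V$ zeros whose coordinates are both roots of unity, where $V$ is the area of its Newton polygon.

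The vectors $(i,j)\mapsto\xi^i\eta^j$ with $\xi^m=\eta^m=1$ form an eigenbasis of $A$. Such a vector has eigenvalue $\theta-4$ exactly when $(\xi,\eta)$ is a zero of

$$f_\theta=\xi+\xi^{-1}+\eta+\eta^{-1}-\theta.$$

*Eigenvalues other than $-4$.* Let $\theta\ne0$. If $f_\theta$ had a factor of the excluded form, it would vanish identically on a curve $(\xi,\eta)=(\alpha z^b,\alpha'z^{-a})$ with $\alpha\alpha'\ne0$. This is impossible. If $ab\ne0$, the constant term in $z$ is $-\theta$. If one of $a,b$ is zero, the two nonconstant terms have different degrees and cannot cancel.

The Newton polygon of $f_\theta$ has area $2$. Hence every eigenvector for $\theta-4$ has the form

$$y(i,j)=\sum_l\alpha_l\,\xi_l^i\eta_l^j,$$

with at most $44$ distinct points $(\xi_l,\eta_l)$.

If $y$ vanishes on $Q$, then $\sum_l\alpha_l\psi(\xi_l,\eta_l)=0$ for every polynomial $\psi$ of total degree at most $43$. For each $l$, some product of at most $43$ affine functions vanishes at all the points except the $l$-th. Thus every $\alpha_l$ is zero. So no eigenvector with eigenvalue other than $-4$ vanishes on $Q$.

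*The eigenvalue $-4$.* We have $f_0=(\xi+\eta)(1+\xi^{-1}\eta^{-1})$, whose zeros are given by $\xi=-\eta^{\pm1}$. For odd $m$, no pair of $m$-th roots of unity satisfies this, and so $Q$ reaches every target.

For even $m$, the corresponding eigenvectors are $(-1)^i\eta^{j\pm i}$. The real eigenspace therefore consists of the vectors

$$y_\phi(i,j)=(-1)^i\big(\phi(R_{i+j})-\phi(C_{i-j})\big),$$

where $\phi$ is any real function on the $2m$ diagonals. Its dimension is $2m-2$, because $y_\phi=0$ exactly when $\phi$ is constant on each parity class.

The vector $y_\phi$ vanishes on $S$ exactly when $\phi$ is constant on each component of $\Gamma(S)$. Also,

$$y_\phi^Tv=\sum_a\phi(R_a)d(R_a)+\sum_c\phi(C_c)d(C_c).$$

If $S$ is balanced, then every eigenvector that vanishes on $S\cup Q$ is orthogonal to $v$. This proves part 1.

If $S$ is not balanced, let $\phi$ be the indicator of a component with nonzero total charge. Then $y_\phi$ is orthogonal to the reachable subspace and $y_\phi^Tv\ne0$, so $S$ does not reach $v$. If $v$ is integer, then $|y_\phi^Tv|\ge1$, while $\|y_\phi\|^2\le n$. The squared distance from $v$ to the reachable subspace is then at least $1/n$. This proves part 2. ∎

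### E. Lemma 4

*Items.* We create one item for each triple. For each element, we create as many copies as there are triples containing it, and we mark exactly one of them. This gives $4M$ items.

Let $e_1,\dots,e_8$ be the unit vectors of $\mathbb Z^8$, and put $f_1=e_7$, $f_2=e_8$ and $f_3=-e_7-e_8$. We assign vectors to the items as follows:

- a copy of $x\in U_r$ receives $e_r+xe_{3+r}$, plus $f_r$ if it is marked;
- a triple $(x_1,x_2,x_3)$ receives $-\sum_{r=1}^3(e_r+x_re_{3+r})$.

The vectors of all items sum to zero. By the first three coordinates, a zero-sum set contains equally many triples and copies from each $U_r$, so its size is a multiple of four. By the remaining coordinates, the zero-sum sets of size four are exactly those consisting of a triple and one copy of each of its elements, either all marked or all unmarked.

Replace each vector $z$ by the integer $\sum_lz_lD^{l-1}$, where $D=MN+1$. Every coordinate of every subset sum has absolute value less than $D$, so the zero-sum sets are unchanged. The resulting integers are nonzero and polynomially bounded. Let $L$ be the sum of the positive ones.

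*The target.* Choose the least $m\equiv2\pmod4$ with $m/2\ge4M+L$. We use only diagonals with even index. Assign the copies to distinct diagonals $R_a$ and the triples to distinct diagonals $C_c$. We construct a zero-one $v$ for which each assigned diagonal has the integer of its item as its charge, and all other charges are zero.

Since $m/2$ is odd, the two nodes of $R_a\cap C_c$ have opposite signs $(-1)^i$. Setting $v=1$ at one of them adds $(1,-1)$ to the pair $(d(R_a),d(C_c))$, and setting $v=1$ at the other adds $(-1,1)$. So each edge can carry one unit of charge in either direction.

Pair the $L$ positive units with the $L$ negative units. Connect each pair by a path whose interior vertices are previously unused diagonals. One interior vertex is needed if the endpoints are on the same side, and two otherwise. There are enough diagonals, because each path uses at most one new diagonal on each side. The paths are edge-disjoint, so sending one unit along each defines the required zero-one target.

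*Part 1.* Given a matching of size $N$, give each of its triples the marked copies of its elements. Distribute the unmarked copies among the other triples that contain them. Joining every triple to its three copies gives a balanced set of size $3M$.

*Part 2.* Let $S$ be balanced. The components of $\Gamma(S)$ that contain items partition them into, say, $K$ zero-sum sets, and $|S|\ge4M-K$.

Let $K_4$ of these sets have size four. The marked ones form a matching, so there are at most $(1-\epsilon_0)N$ of them. Each unmarked one uses one of the $M-N$ unmarked copies from $U_1$. Hence $K_4\le M-\epsilon_0N$.

All other sets have size at least eight, so

$$K\le K_4+\frac{4M-4K_4}8\le M-\frac{\epsilon_0N}2.$$

Since $N\ge M/3$, we conclude that $|S|\ge3M+\epsilon_0N/2\ge3M(1+\epsilon_0/18)$. ∎

### F. Theorem 3

Whether a given set reaches $v$ can be decided in polynomial time by rational linear algebra. For odd $m$, Lemma 3 bounds the optimum by $990$, so enumeration finds it.

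Let $m$ be even. Step 1 runs in polynomial time for fixed $\delta$, and Step 2 amounts to sorting the charges. If Step 1 returns a set, that set is optimal. Otherwise, the optimum $\mathrm{OPT}$ exceeds $990/\delta$.

Each pair chosen in Step 2 has total charge zero, and so do the remaining charged diagonals of each parity class. The additional diagonal in Step 3 is either uncharged or belongs to a chosen pair. The chosen edges therefore form a balanced set, and the output reaches $v$ by Lemma 3.

Let $Z$ be the number of charged diagonals and $\mu$ the number of chosen pairs, both summed over the two classes. The algorithm chooses at most $\mu+(Z-2\mu)=Z-\mu$ edges.

An optimal set is balanced by Lemma 3. If a component of its graph contains $z\ge1$ charged diagonals, then $z\ge2$ and the component has at least $z-1$ edges. It thus has at least $2z/3$ edges, unless it is a single edge joining two opposite charges. Each such exception falls short by $1/3$, and there are at most $\mu$ of them, by the choice in Step 2. Hence

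$$\mathrm{OPT}\ge\frac{2Z-\mu}3\ge\frac23(Z-\mu).$$

The output therefore has size at most $\frac32\mathrm{OPT}+990\le(\frac32+\delta)\mathrm{OPT}$. ∎
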